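\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\edet}{err^{\mathrm{det}}}
\newcommand{\emc}{err^{\mathrm{MC}}}
\newcommand{\supp}{\operatorname{supp}}

\title{Phase Transitions in the Sampling Complexity\\ of Deep ReQU Approximation Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function that neural networks approximate at a high rate need not be recoverable at that rate from point samples. For the ReQU activation function, Abdeljawad and Grohs enclosed the optimal order of uniform recovery between two bounds whose ratio tends to $64$ as the depth grows. We determine this order up to a factor tending to one, for every dimension $d\ge2$ and every approximation rate $\alpha$, for both deterministic and Monte Carlo algorithms. In contrast to the ReLU case, the answer has a phase transition at $\alpha=3$ and, if $d\ge4$, a second one at $\alpha=5$.
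\end{abstract}

\section{Introduction}

Approximation theorems tell us how many weights a neural network needs in order to reach a given accuracy. A learning algorithm, however, sees only finitely many values of its target, and experiments show that the rates promised by these theorems are often not attained \cite{AD}.

Grohs and Voigtlaender \cite{GV} proved that this theory-to-practice gap is unavoidable. They considered the set $U$ of functions on $[0,1]^d$ that can be uniformly approximated to accuracy $n^{-\alpha}$, for every $n$, by networks with at most $L$ layers and $n$ weights of size about $n^\theta$. The optimal order is the supremum of all $\beta$ for which $m$ samples suffice to recover every $u\in U$ with uniform error $O(m^{-\beta})$. For ReLU networks with $L\ge3$ they showed that it equals
\[
\frac1d\cdot\frac{\alpha}{\alpha+\theta L+\lfloor L/2\rfloor}.
\]
Further hardness results cover fixed ReLU architectures \cite{BGV}, $L^p$ errors and neural operators \cite{GLT}, and $\tanh$ networks in finite precision \cite{GT}.

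The work closest to ours is that of Abdeljawad and Grohs \cite{AG}, which treats the ReQU activation function $\varrho(x)=\max(0,x)^2$. For $L\ge5$, their Theorem~1.1 places the optimal order between
\begin{equation}\label{eq:AG}
\frac1d\cdot\frac{\alpha}{\alpha+(2^L-1)(\theta+1/2)}
\qquad\text{and}\qquad
\frac{64}d\cdot\frac{\alpha}{8\alpha+(2^L-1)(\theta+1/2)}.
\end{equation}
We ask how far these bounds can be improved. Both of them, like the ReLU formula, suggest that at large depth the optimal order is proportional to $\alpha/d$. This turns out to be true only for $\alpha\le3$. Put
\begin{equation}\label{eq:beta}
\beta_d(\alpha):=
\begin{cases}
2\alpha/d, & 0<\alpha\le3,\\[0.5ex]
\bigl(\frac1{4\alpha}+\frac1{2(\alpha-1)}\bigr)^{-1}, & d=2,\ \alpha\ge3,\\[0.5ex]
3(\alpha-1)/d, & d\ge3,\ 3\le\alpha\le5,\\[0.5ex]
\bigl(\frac1{\alpha-1}+\frac{d-3}{4(\alpha-2)}\bigr)^{-1}, & d\ge3,\ \alpha\ge5.
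\end{cases}
\end{equation}
The following statement combines Theorems~\ref{thm:error} and~\ref{thm:hard}. Precise definitions of the deterministic and Monte Carlo orders $\edet$ and $\emc$ are given in Section~\ref{sec:setting}.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $L\ge5$, $\theta\ge0$ and $\alpha>0$, and set
\[
\gamma:=(2^L-1)(\theta+1/3),\qquad \sigma:=\alpha+\gamma .
\]
There is a constant $C$, depending only on $d$, such that whenever $\sigma>16d+30$,
\[
\frac{\beta_d(\alpha)}{\sigma+C\sqrt\sigma}\le\edet(U)\le\emc(U)\le\frac{\beta_d(\alpha)}{\sigma-16d-30}.
\]
If $d\le3$ or $\alpha\le5$, then $C\sqrt\sigma$ can be replaced by $C$. In particular,
\[
\lim_{L\to\infty}2^L\edet(U)=\lim_{L\to\infty}2^L\emc(U)=\frac{\beta_d(\alpha)}{\theta+1/3}.
\]
\end{theorem}

The condition on $\sigma$ holds for all $\alpha$ as soon as $2^L\ge48d+91$. The function $\beta_d$ is continuous. It has a corner at $\alpha=3$ and, for $d\ge4$, another at $\alpha=5$. In high dimensions the three phases take a simple form:
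\[
\lim_{d\to\infty}d\,\beta_d(\alpha)=\max\{2\alpha,\ 3(\alpha-1),\ 4(\alpha-2)\}.
\]

The phases have the following origin. A deep network with $t$ weights can amplify a function by about $t^\gamma$. Before amplification, a bump of thickness $a$ and width $b$, where $b^2\le a\le b$, can be produced in three ways. Roughly speaking, an average of $t$ ridge functions gives height $a^2$ and relative error $t^{-1}$. A product of two such averages gives height $ab^2$ and relative error $t^{-2}$. An exact realization gives height $b^4$. The definition of $U$ allows the realization to change as $t$ grows, and this brings in the numbers $\alpha$, $\alpha-1$ and $\alpha-2$. The main difficulty is to show that no network does better. For this we prove an uncertainty principle for sums of products of two piecewise polynomial ridge functions, with the sharp threshold $t^{-2}$ (Lemma~\ref{lem:key}).

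Several ingredients come from earlier work. Amplification through a channel carrying a large constant is used in \cite{AG}, and the alternation of $\ell^1$ and $\ell^\infty$ norms in Lemma~\ref{lem:expansion} is from \cite{GV}. Averages of ridge functions that vanish at infinity are studied in \cite{vN}. The fact that shallow networks have spectrum on a union of lines underlies the depth separation in \cite{ES}. Our wave packets are a variant of those in \cite{SSS}, and we use them in the spirit of \cite{DS}.

We do not determine the exact order at a fixed finite depth. As in \cite{AG,GV}, we count samples and make no claim about running time.

\subsection{Notation}

We write $x=(x_1,x')\in\R\times\R^{d-1}$. The symbol $|\cdot|$ denotes the Euclidean norm or Lebesgue measure, and $\hat f(\zeta)=\int f(x)e^{-2\pi i x\cdot\zeta}dx$. The letter $C$ denotes constants depending only on $d$. Constants hidden in $\lesssim$ and $O(\cdot)$ may depend on all fixed parameters, including $\alpha$ and $L$, but not on the large parameters $t,T,m$ or on the scales $a,b$. A quantity is \emph{negligible} if it is $O(T^{-N})$ for every $N$. In each dimension $n$ we fix a smooth $\eta\ge0$, supported in $[-1,1]^n$, with $\sum_{z\in\Z^n}\eta(\cdot-z)=1$.

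\subsection{Organization of the Paper}

Section~\ref{sec:setting} recalls the setting and two standard tools. Section~\ref{sec:bumps} constructs bump functions in $U$. The lower bound for the optimal order is proved in Section~\ref{sec:error}, and the upper bound in Section~\ref{sec:hard}. The appendix contains the proof of the uncertainty principle.

\section{Approximation spaces and their sampling complexity}\label{sec:setting}

\subsection{ReQU networks}

A network with $l$ layers is a tuple $((A_1,b_1),\dots,(A_l,b_l))$ of matrices and vectors of compatible sizes. Its \emph{weights} are their non-zero entries. The \emph{pre-activations} are $z_1(x)=A_1x+b_1$ and $z_{j+1}(x)=A_{j+1}\varrho(z_j(x))+b_{j+1}$, where $\varrho$ acts componentwise. The \emph{realization} of the network is $z_l$.

\subsection{Approximation spaces}

Throughout, $d\ge2$ and $\alpha>0$. We fix non-decreasing functions $\boldsymbol\ell:\N\to\N_{\ge5}$ and $\boldsymbol c:\N\to\N$ with
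\[
L:=\sup_n\boldsymbol\ell(n)<\infty,\qquad \boldsymbol c(n)\asymp n^\theta(\log 2n)^{\theta'},\qquad\theta\ge0,\quad\theta'\in\R,
\]
and take $\gamma$ and $\sigma$ from Theorem~\ref{thm:main}. Let $\Sigma_n$ consist of the realizations $\R^d\to\R$ of networks with at most $\boldsymbol\ell(n)$ layers and at most $n$ weights, each of modulus at most $\boldsymbol c(n)$. The unit ball of the space $A^{\alpha,\infty}_{\boldsymbol\ell,\boldsymbol c,\varrho}([0,1]^d)$ of \cite[Section~2.2]{AG} is
\[
U=\Bigl\{u\in C([0,1]^d):\ \|u\|_\infty\le1,\ \ \inf_{F\in\Sigma_n}\|u-F\|_{L^\infty([0,1]^d)}\le n^{-\alpha}\text{ for all }n\in\N\Bigr\}.
\]

\subsection{Deterministic and Monte Carlo orders}

A deterministic method with $m$ samples is a map $u\mapsto Q(u(x^1),\dots,u(x^m))$, with fixed points $x^i\in[0,1]^d$ and an arbitrary $Q:\R^m\to C([0,1]^d)$. A Monte Carlo method with $m$ samples is a measurable random choice of a deterministic method that uses at most $m$ samples in expectation. The order $\edet(U)$ is the supremum of all $\beta$ for which deterministic methods attain a worst-case uniform error $O(m^{-\beta})$ on $U$. The order $\emc(U)$ is defined in the same way with the worst-case expected error. Clearly $\edet(U)\le\emc(U)$.

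\begin{lemma}[{\cite[Lemma~2.3]{GV}}]\label{lem:average}
Suppose that for all large $m$ there is a finite family in $U$ on which every deterministic method with $m$ samples has average error $\gtrsim m^{-\beta}$. Then $\emc(U)\le\beta$.
\end{lemma}

\begin{lemma}\label{lem:net}
Let $\mathbb P$ be a Borel probability measure on $[0,1]^d$, let $T\in\N$ and let $0<v<1/2$. There is a set $X$ of $O(T^4v^{-1}\log(1/v))$ points such that $\mathbb P\{|f-g|>8T^{-\alpha}\}\le v$ whenever $f,g\in U$ agree on $X$.
\end{lemma}

\begin{proof}
A family of sets with $k$ real parameters, for which membership is decided by $s$ arithmetic operations and comparisons, has VC dimension $O(ks)$ \cite{GJ}. Every element of $\Sigma_T$ is realized by a network with hidden layers of width at most $T$. Hence the sets $\{|F-F'|>4T^{-\alpha}\}$ with $F,F'\in\Sigma_T$ have VC dimension $D\lesssim T^4$. By the $\varepsilon$-net theorem \cite{BEHW,HW}, some set $X$ of $O(Dv^{-1}\log(1/v))$ points meets each of these sets that has measure greater than $v$. If $F,F'$ are within $2T^{-\alpha}$ of $f,g$, the corresponding set misses $X$ and contains $\{|f-g|>8T^{-\alpha}\}$.
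\end{proof}

\section{Bump functions in ReQU approximation spaces}\label{sec:bumps}

A \emph{$t$-block} is a function that agrees on $[0,1]^d$ with the realization of a four-layer network having at most $C_0t$ weights, each of modulus at most $C_0$. Here $C_0$ is a sufficiently large constant depending on $d$. We first show that the remaining layers can amplify a block.

\begin{lemma}\label{lem:amplify}
There is $C_1=C_1(d,L)$ such that the following holds for all large $t$. If $N$ is a $t$-block, $|A|\le t^{\gamma-11}$ and $n\ge C_1t$, then $AN$ agrees on $[0,1]^d$ with an element of $\Sigma_n$.
\end{lemma}

\begin{proof}
Round $t$ up to an integer and put $c=\boldsymbol c(t)$. Say that a layer has gain $Z$ if it consists of copies of the $2d+1$ neurons with pre-activations $Z$ and $Z(1\pm x_i)$. On the cube,
\begin{equation}\label{eq:polar}
\varrho(Z)=Z^2,\qquad \tfrac14\bigl[\varrho(Z(1+x_i))-\varrho(Z(1-x_i))\bigr]=Z^2x_i .
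\end{equation}
Thus $k$ copies with gain $Z$ can feed a layer with gain $ckZ^2$. Start with gain $Z_1=c$. Among the layers $1,\dots,L-4$, use $t$ copies in those of odd index at most $L-5$, and one copy in the others. This takes $O(t)$ weights, and induction gives $Z_j=c^{2^j-1}t^{\lfloor2^j/3\rfloor}$ for $j\le L-4$.

Now append the four layers of $N$, reading the input through \eqref{eq:polar}. Add a constant neuron to each hidden layer, replace the biases by connections from the preceding constant neuron, and multiply all weights by $c/C_0$. By homogeneity the output is $(c/C_0)^{15}Z_{L-4}^{16}N$. The factor is $\gtrsim c^{2^L-1}t^{(2^L-32)/3}$, so it exceeds $t^{\gamma-11}$ by a positive power of $t$. Scaling the last layer by a number in $[-1,1]$ finishes the proof.
\end{proof}

Next we average ridge functions over a Cantor-like set of directions. Let
\[
\vartheta(z):=\tfrac12\bigl(\varrho(z+1)-2\varrho(z)+\varrho(z-1)\bigr),\qquad\text{so that}\qquad\vartheta'(z)=\max(0,1-|z|).
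\]
Fix an integer $K$, large in terms of $d$, and put $\lambda=K^{2d}$ and $\kappa=d/K$. Let $T=K^I$, where $I$ is a large integer. Let $u_1,\dots,u_I$ be independent and uniform on $\{1,\dots,K\}$, and set $v(u)=(u,u^2,\dots,u^{d-1})$. Given integers $0=e_0<e_1<\dots<e_I$, put $e_{I+1}=\infty$ and define
\[
\omega_j:=\sum_{i=1}^j\lambda^{-e_i}v(u_i),\qquad W_j(y):=\E\,\vartheta'(y_1+\omega_j\cdot y'),\qquad0\le j\le I.
\]
Then $\|\omega_j\|_{\ell^1}\le1$, and $W_j$ is an average of $K^j$ ridge functions with values in $[0,1]$.

\begin{lemma}\label{lem:cantor}
Let $M$ be an integer with $e_j\le M<e_{j+1}$, and let $s=\min\{1,\lambda^{-M}|y'|\}$. Then, uniformly in $j$, $M$ and $(e_i)$,
\[
W_j(y),\,W_I(y)\lesssim\kappa^js^{-1/2},\qquad|W_I(y)-W_j(y)|\lesssim\kappa^js^{1/2}.
\]
\end{lemma}

\begin{proof}
We may assume $y'\ne0$. Let $P_k$ be the probability that $|y_1+\omega_k\cdot y'|\le1$. Let $i\in\{1,\dots,j\}$ be maximal with $|y'|\ge\lambda^{e_i+1}$, and put $i=0$ if there is no such index. We claim that $P_k\le\kappa^i$ for $k\ge i$.

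Fix $l\le i$ and $u_1,\dots,u_{l-1}$, and put $z=\lambda^{e_l}(y_1+\omega_{l-1}\cdot y')$. The event in question forces
\[
|z+v(u_l)\cdot y'|\le\lambda^{e_l}+2dK^{d-1}|y'|/\lambda\le3dK^{d-1}|y'|/\lambda .
\]
The expression $z+v(u)\cdot y'$ is a polynomial in $u$ with coefficients $z,y_2,\dots,y_d$. If the inequality held for $d$ values of $u_l$, Lagrange interpolation would give $|y'|\le CK^{2d-2}|y'|/\lambda<|y'|$. So fewer than $d$ values are possible at each step, which proves the claim.

If $i<j$, then $|y'|<\lambda^{e_{i+1}+1}\le\lambda^{M+2-(j-i)}$, whence $\kappa^{i-j}\le\lambda^{(j-i)/2}\le\lambda s^{-1/2}$. In all cases, therefore, $P_j,P_I\le\lambda\kappa^js^{-1/2}$. Since $W_k\le P_k$, the first estimate follows. For the second, note that $|\omega_I-\omega_j|\le\lambda^{-M}$, so that $|W_I-W_j|\le s(P_I+P_j)$.
\end{proof}

The next lemma gives one bump with all three realizations described in the introduction.

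\begin{lemma}\label{lem:three}
Let $0\le j_1\le I$ and $r=T^{4d}$. There is a continuous $\varphi$, supported in $[-2r,2r]^d$, with $\varphi(0)\ge1/2$ and $|\varphi|\lesssim1$, that has the following property. If $0<b^2\le a\le b\le1/r$ and $x^0\in[0,1]^d$, then
\[
\varphi_{a,b}(x):=\varphi\bigl((x-x^0)_1/a,\ (x-x^0)'/b\bigr)
\]
satisfies, on $[0,1]^d$:
\begin{enumerate}
\item for $j\le j_1$, there is a $K^j$-block $N$ with $|\varphi_{a,b}-T^2a^{-2}N|\lesssim\kappa^j$;
\item for $j_1\le j\le I$, there is a $K^j$-block $N$ with $|\varphi_{a,b}-T^2a^{-1}b^{-2}N|\lesssim\kappa^{2j}$;
\item there is a $T$-block $N$ with $\varphi_{a,b}=T^2b^{-4}N$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: two averages.}
Let $G_j=W_j$ for the exponents $e_i=i$ when $i\le j_1$ and $e_i=i+j_1$ when $i>j_1$. Below, $\omega_j$ refers to this choice. Let $H_j(y')=W_j(0,y')$ for the exponents $e_i=i+j_1$, $i\ge1$. Note that $H_0=1$.

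Lemma~\ref{lem:cantor} with $M=j_1$ gives $G_I|H_I-1|\lesssim\kappa^{j_1}$, because the powers of $s$ cancel. For $j\ge j_1$ we can apply it to both averages with $M=j+j_1$. It follows that, on all of $\R^d$,
\begin{equation}\label{eq:GH}
|G_IH_I-G_j|\lesssim\kappa^j\quad(j\le j_1),\qquad
|G_IH_I-G_jH_j|\lesssim\kappa^{2j}\quad(j\ge j_1).
\end{equation}
The choice $M=2I$ shows that $G_IH_I\lesssim\kappa^{2I}$ for $|y'|\ge r$.

\textbf{Step 2: the bump.}
Put $\mu=T^{-2}\le\kappa^{2I}$. Define $\tilde G_j$ and $\tilde H_j$ by replacing $\vartheta'(z)$ with $(\vartheta(z+\mu)-\vartheta(z))/\mu$. They take values in $[0,1]$ and are within $\mu$ of $G_j$ and $H_j$. For $0<\nu\le\mu$, Taylor's formula gives
\[
\Theta_{j,\nu}(y):=\nu^{-1}\E\bigl[\vartheta\bigl(y_1+\omega_j\cdot y'+\nu\tilde H_j(y')\bigr)-\vartheta(y_1+\omega_j\cdot y')\bigr]=G_jH_j+O(\mu).
\]
The function $\chi(z)=\vartheta(z+r+1)-\vartheta(z-r-1)$ takes values in $[0,1]$, equals $1$ for $|z|\le r$ and vanishes for $|z|\ge r+2$. With sums over all $P\subset\{2,\dots,d\}$, set
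\[
\varphi(y):=\sum_P(-1)^{\#P}\,\Theta_{I,\mu}\Bigl(y_1+3\sum_{l\in P}\chi(y_l),\,y'\Bigr),\qquad
\mathcal Df(y):=\sum_P(-1)^{\#P}f(y_1+3\,\#P,\,y').
\]
If $\chi(y_l)=0$ for some $l$, the terms of $\varphi$ cancel in pairs. Also, $\Theta_{I,\mu}$ vanishes where $|y_1|>2+\|y'\|_{\ell^\infty}$. This gives the asserted support. Moreover, $\varphi(0)=\Theta_{I,\mu}(0)=1+O(\mu)$.

For $\|y'\|_{\ell^\infty}\le r$ we have $\varphi=\mathcal D\Theta_{I,\mu}$, and elsewhere both functions are $O(\kappa^{2I})$. Hence $\varphi=\mathcal D(G_IH_I)+O(\kappa^{2I})$. By \eqref{eq:GH}, the functions $\mathcal D\tilde G_j$ and $\mathcal D\Theta_{j,\nu}$ approximate $\varphi$ with the errors stated in assertions 1 and 2.

\textbf{Step 3: the networks.}
Take $\nu=\mu b^2/a$ and regard $y$ as a function of $x$. It remains to show that
\begin{equation}\label{eq:blocks}
\mu a^2\,\mathcal D\tilde G_j,\qquad\mu ab^2\,\mathcal D\Theta_{j,\nu}=\nu a^2\,\mathcal D\Theta_{j,\nu},\qquad\mu b^4\varphi
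\end{equation}
are $K^j$-blocks, where $j=I$ in the last case. By homogeneity, $N_1=b^2\tilde H_j(y')$ and $N_l=b^2\chi(y_l)$, $2\le l\le d$, are networks in $x$ with one hidden layer and $O(K^j)$ weights bounded by $C$. They take values in $[0,1]$.

In \eqref{eq:blocks}, move the factors $a^2$, $a^2$ and $b^4$ inside the outer $\varrho$. Since $a/b$ and $b^2/a$ are at most $1$, and $a\nu\tilde H_j=\mu N_1$, each function becomes a combination of $O(K^j)$ terms $\varrho(\ell(x,N_1,\dots,N_d))$, with $\ell$ affine and all coefficients bounded by $C$. The first layer computes the neurons of the $N_l$ and $\varrho(1\pm x_i)$. The second computes $\varrho(1\pm x_i)$ and $\varrho(1\pm N_l)$. By \eqref{eq:polar}, the third computes each outer term with $O(d)$ weights. The fourth forms the sum.
\end{proof}

For $q\in[1,2]$ put
\[
p(q):=\tfrac14\max\{2q\alpha,\ (q+2)(\alpha-1),\ 4(\alpha-2)\}.
\]

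\begin{lemma}\label{lem:inU}
Let $\sigma>16d+30$, $q\in[1,2]$ and $\delta=\log d/\log K$. Put $b=T^{-(\sigma-30)/4}$, $a=b^q$ and $j_1=\lfloor(q+2)I/4\rfloor$. There is $c_0>0$ such that, for all large $I$ and all $x^0\in[0,1]^d$,
\[
\pm c_0T^{-p(q)-2\delta}\varphi_{a,b}\in U .
\]
\end{lemma}

\begin{proof}
Note that $b\le1/r$. Let $\varepsilon=c_0T^{-p(q)-2\delta}$ with $c_0\le1$, and put $t_0=T^{q/2}$, $t_1=T^{(q+2)/4}$ and $t_2=T$. Then $T^{1/2}\le t_0\le t_1\le t_2$ and $T^{-p(q)}=\min_kt_k^{k-\alpha}$. The numbers $a^2$, $ab^2$, $b^4$ equal $t_k^{30-\sigma}$ for $k=0,1,2$, respectively. The corresponding block of Lemma~\ref{lem:three} must therefore be amplified by
\[
\varepsilon T^2t_k^{\sigma-30}\le T^4t_k^{\gamma-30}\le t^{\gamma-11}\qquad(t_k\le t\le T),
\]
which Lemma~\ref{lem:amplify} permits.

Given $n\in\N$, put $t=n/C_1$. If $t<t_0$, approximate $\pm\varepsilon\varphi_{a,b}$ by zero, with error $\lesssim c_0t^{-\alpha}$. If $t_{k-1}\le t<t_k$ with $k\in\{1,2\}$, use assertion $k$ of Lemma~\ref{lem:three} with $j=\lfloor\log_Kt\rfloor$. As $\kappa^j\lesssim T^\delta/t$, the error is
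\[
\lesssim c_0T^{-p(q)}t^{-k}\le c_0\min\{t_{k-1}^{k-\alpha},t_k^{k-\alpha}\}\,t^{-k}\le c_0t^{-\alpha}.
\]
If $t\ge T$, assertion 3 gives error zero. Thus the error is always $\lesssim c_0n^{-\alpha}$, and it suffices to take $c_0$ small.
\end{proof}

\section{Error bounds for uniform recovery}\label{sec:error}

By Lemma~\ref{lem:net}, two functions in $U$ with the same samples are very close outside a set of small measure. We shall show that a large difference at one point forces a detectable difference on a set of much larger measure.

For $k\in\{1,2\}$, let $\mathcal S_k(t)$ consist of the finite sums of polynomials of degree at most $3$, each multiplied by the indicators of at most $k$ half-spaces, where at most $t$ different half-spaces occur in total. The distributional Fourier transform of such a function is supported in the union of $O(t^k)$ linear subspaces of dimension $k$. Indeed, the spectrum of each term lies in the span of the normals of its half-spaces.

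The following lemma replaces the Lipschitz estimate of \cite[Lemma~4.1]{AG}.

\begin{lemma}\label{lem:expansion}
Let $F\in\Sigma_t$ and $A=t^{\gamma+1}$. Then $|\nabla F|\lesssim A$ on $[0,1]^d$. For each $x^0\in[0,1]^d$ there are an affine function $S_0$, a function $S_1\in\mathcal S_1(t)\cap C^1$ and a function $S_2\in\mathcal S_2(t)$ such that, for $|x|\le1$,
\begin{gather*}
|F(x^0+x)-S_0(x)|\lesssim A|x|^2,\qquad|\nabla F(x^0+x)-\nabla S_1(x)|\lesssim A|x|^2,\\
|F(x^0+x)-S_2(x)|\lesssim A|x|^4 .
\end{gather*}
Moreover, $S_k(0)=F(x^0)$ and $|S_k(x)|\lesssim A(1+|x|)^3$ on $\R^d$.
\end{lemma}

\begin{proof}
For each neuron, let $M$ be its pre-activation at the input $(1,\dots,1)$ after all weights are replaced by their absolute values. Let $m_j$ be the $\ell^\infty$ norm of these numbers in layer $j$ if $j$ is odd, and their $\ell^1$ norm if $j$ is even. With $c=\boldsymbol c(t)$ we have $m_1\lesssim c$ and
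\[
m_{j+1}\le ct(m_j^2+1)\quad(j\text{ odd}),\qquad m_{j+1}\le c(m_j^2+1)\quad(j\text{ even}).
\]
Hence $m_j\lesssim c^{2^j-1}t^{\lfloor2^j/3\rfloor}$, and the output neuron has $M\lesssim A$.

Write each pre-activation, evaluated at $x^0+x$, as $z(x)$, and let $\ell$ be its affine Taylor polynomial at $0$. At most $t$ of the functions $\ell$ are non-constant, and we use their half-spaces $\{\ell>0\}$. We prove by induction over the layers that $z=\ell+Q+E$, where $Q\in\mathcal S_1(t)\cap C^1$ has terms of degree at most $2$, $Q(0)=E(0)=0$, and for some $P\in\mathcal S_2(t)$,
\begin{align*}
&|\ell(0)|+|\nabla\ell|\lesssim M,\quad|\nabla Q|\lesssim M|x|,\quad|P|\lesssim M|x|^3&&\text{on }\R^d,\\
&|\nabla E|\lesssim M|x|^2,\quad|E-P|\lesssim M|x|^4&&\text{for }|x|\le1.
\end{align*}
This is trivial in the first layer. By the definition of $M$, it suffices to derive the same statement for $\varrho(z)$, with $M^2$ in place of $M$.

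Put $s=\varrho'(\ell(0))$ and $D=\varrho'(\ell)-s$, so that $|D|\lesssim M|x|$. Define
\begin{align*}
\tilde\ell&=\varrho(\ell(0))+s(\ell-\ell(0)),&\tilde Q&=\varrho(\ell)-\tilde\ell+sQ,\\
\tilde E&=\varrho(z)-\varrho(\ell)-sQ,&\tilde P&=sP+DQ.
\end{align*}
These functions have the required form, and
\begin{align*}
\nabla\tilde Q&=D\nabla\ell+s\nabla Q,\\
\nabla\tilde E&=(\varrho'(z)-\varrho'(\ell))\nabla z+D\nabla Q+\varrho'(\ell)\nabla E,\\
\tilde E-\tilde P&=\bigl[\varrho(z)-\varrho(\ell)-\varrho'(\ell)(z-\ell)\bigr]+s(E-P)+DE .
\end{align*}
The estimates follow, because $\varrho'$ is $2$-Lipschitz and $|z-\ell|\lesssim M|x|^2$ on the unit ball. For the output neuron take $S_0=\ell$, $S_1=\ell+Q$ and $S_2=\ell+Q+P$.
\end{proof}

Fix a real radial Schwartz function $\phi$ such that $\hat\phi\ge0$ is supported in the unit ball and equals $1$ near $0$. Put $w=\phi/\phi(0)$ and write $f_a=a^{-d}f(\cdot/a)$. By a partition of unity,
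\[
\phi-\phi_2=\psi^1+\dots+\psi^d,\qquad\hat\psi^l\in C_c^\infty(\{\zeta_l\ne0\}).
\]
For $0<a\le b$, we call a Schwartz function $\Psi$ an \emph{$(a,b,t)$-kernel} if
\begin{equation}\label{eq:kernel}
\int|\Psi(x)|(1+|x|/b)^N\,dx\lesssim_Nt,\qquad|\partial^\nu\hat\Psi|\lesssim_\nu b^{|\nu|}
\end{equation}
for all $N$ and all multi-indices $\nu$, and if $\supp\hat\Psi$ lies within distance $O(1/b)$ of $O(t)$ segments of length $O(1/a)$. Such a kernel satisfies $\|\Psi\|_\infty\le\|\hat\Psi\|_1\lesssim t/(ab^{d-1})$. For example, $\phi_a$ is an $(a,a,1)$-kernel.

\begin{lemma}\label{lem:packets}
Let $0<a\le b$, $1\le l\le d$ and $S\in\mathcal S_1(t)$. There is an $(a,b,t)$-kernel $\Psi$ with $\int S\,(\psi_a^l-\Psi)=0$. Moreover, $\psi_a^l-\Psi=a\,\partial_l\Xi$ for a Schwartz function $\Xi$ with $\|\Xi\|_1\lesssim t$.
\end{lemma}

\begin{proof}
We may take $l=1$ and drop the superscript. Decompose $\psi_a=\sum_{z\in\Z^{d-1}}\Psi_z$, where
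\[
\hat\Psi_z(\zeta)=\hat\psi(a\zeta)\,\eta\Bigl(\frac{b\zeta'}{a\zeta_1}-z\Bigr).
\]
Only indices with $|z|\lesssim b/a$ contribute, and the supports have bounded overlap. We have $\hat\Psi_z=g_z\circ B_z$, where
\[
B_z\zeta=(a\zeta_1,\ b\zeta'-a\zeta_1z),\qquad g_z(\tau)=\hat\psi\bigl(\tau_1,\tfrac ab(\tau'+\tau_1z)\bigr)\,\eta(\tau'/\tau_1).
\]
The $g_z$ form a bounded family in $C_c^\infty$, and $\|B_z\|\lesssim b$. By a change of variables, each $\Psi_z$ is an $(a,b,1)$-kernel.

The spectrum of $S$ lies in $O(t)$ lines through the origin, and each line meets $O(1)$ of the supports of the $\hat\Psi_z$. Let $\Psi$ be the sum of the corresponding $\Psi_z$. The Fourier transform of $\psi_a-\Psi$ then vanishes near these lines, which gives the first assertion. For the second, repeat the construction, with the same indices $z$, for $\hat\psi(\zeta)/(2\pi i\zeta_1)$ in place of $\hat\psi(\zeta)$.
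\end{proof}

We now state the uncertainty principle for $\mathcal S_2$. What matters is that the exponent of $T$ in front of $\xi$ can be brought arbitrarily close to $2$.

\begin{lemma}\label{lem:key}
Let $d\ge3$. There is $C_*=C_*(d)\ge2$ such that the following holds for fixed $J\in\N$ and $p_0>0$ and all large $T$. Let $S\in\mathcal S_2(2T)$ satisfy
\[
|S(x)|\lesssim T^{p_0}(1+|x|)^3\text{ on }\R^d,\qquad|S(x)|\le2\text{ for }|x|\le dT .
\]
Let $\xi\ge T^{-3}$ and $V=|\{x:|x|\le dT,\ |S(x)|>\xi\}|$. Let $\mathfrak m\in C_c^\infty(\R^d)$ satisfy $|\partial^\nu\mathfrak m|\lesssim_\nu T^{-C_*J|\nu|}$ for all $\nu$. Suppose that every orthogonal projection of $\supp\mathfrak m$ onto a two-dimensional plane has area at most $\Lambda\le T^{p_0}$. Then
\[
\Bigl|\int\mathfrak m\,\widehat{wS}\Bigr|\lesssim T^{2+C_*/J}\xi+T^{CJ}\Lambda V .
\]
\end{lemma}

We prove Lemma~\ref{lem:key} in Appendix~\ref{app}.

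\begin{theorem}\label{thm:error}
We have $\edet(U)\ge\beta_d(\alpha)/(\sigma+C\sqrt\sigma)$. If $d\le3$ or $\alpha\le5$, then $\edet(U)\ge\beta_d(\alpha)/(\sigma+C)$.
\end{theorem}

\begin{proof}
Piecewise multilinear interpolation on a uniform grid is local, has norm one and reproduces affine functions. By Lemma~\ref{lem:expansion}, its error on $U$ with $m$ points is $\lesssim t^{-\alpha}+t^{\gamma+1}m^{-2/d}$ for every $t$. This gives the order $2\alpha/(d(\sigma+1))$ and settles the case $\alpha\le3$.

Let $\alpha>3$ and fix $0<\delta\le1/2$. For a large integer $T$ and $k=0,1,2$, put
\[
\varepsilon=T^{-(\alpha-2-\delta)},\qquad t_k=\bigl\lceil\varepsilon^{-1/(\alpha-k-\delta)}\bigr\rceil,\qquad A_k=t_k^{\sigma+1},\qquad\xi_k=4t_k^{-k-\delta}.
\]
Then $T^{1/5}\le t_0\le t_1\le t_2=T$, and
\[
4t_k^{-\alpha}/\varepsilon\le\xi_k,\qquad t_k^{\gamma+1}/\varepsilon\le A_k,\qquad T^2\le A_0\le A_1\le A_2 .
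\]

\textbf{Step 1: sampling and localization.}
Let $\tau=1/(TA_0)$, and let $\mathbb P$ have density proportional to $\prod_i(\tau+\min\{x_i,1-x_i\})^{-1}$. The normalizing constant is $O(\log^dT)$. Take $X$ from Lemma~\ref{lem:net}, with $v$ to be chosen in Step 5. Suppose that $f,g\in U$ agree on $X$ and that $\|f-g\|_\infty\ge\varepsilon$. Then $h=(f-g)/\|f-g\|_\infty$ satisfies $\mathbb P\{|h|>2\xi_2\}\le v$.

Approximating $f$ and $g$ from $\Sigma_{t_k}$ gives functions $F_k$ with $\|h-F_k\|_\infty\le\xi_k$. The conclusions of Lemma~\ref{lem:expansion} hold for $F_k$ with $A=A_k$ and $2t_k$ half-spaces. Since $F_0$ is $O(A_0)$-Lipschitz, there is $x^0\in[\tau,1-\tau]^d$ with $|h(x^0)|\ge1/2$. Let $D$ be the diagonal matrix with entries $\min\{x_i^0,1-x_i^0\}$. The box $x^0+D[-1,1]^d$ lies in the cube, and there the density of $\mathbb P$ is $\gtrsim1/(\det D\cdot\log^dT)$.

From now on, $h(x)$ and $F_k(x)$ stand for $h(x^0+Dx)$ and $F_k(x^0+Dx)$ when $|x|\le1$, and we put $h=0$ elsewhere. As $\|D\|\le1$, the expansions of Lemma~\ref{lem:expansion} persist. Let $S_k$ be the approximant with index $k$ belonging to $F_k$. We have
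\begin{equation}\label{eq:Vsmall}
|h|\le1,\qquad|h(0)|\ge\tfrac12,\qquad V:=|\{|h|>2\xi_2\}|\lesssim v\log^dT .
\end{equation}

\textbf{Step 2: a kernel that detects $h$.}
Put $a_0=(TA_0)^{-1/2}\le1/T$. We find an $(a,b,t_1)$-kernel $\Psi$ with
\begin{equation}\label{eq:detect}
\Bigl|\int h\Psi\Bigr|\gtrsim\frac1{\log T},\qquad a_0\le a\le b,\qquad ab^2\ge\frac1{T^4A_1}.
\end{equation}
Since $\int S_0\phi_{a_0}=S_0(0)=F_0(0)$ and the tails of $\phi_{a_0}$ outside the unit ball are negligible,
\[
\Bigl|\int h\phi_{a_0}-h(0)\Bigr|\lesssim\xi_0+A_0a_0^2\longrightarrow0 .
\]
Let $b(a)=(T^4A_1a)^{-1/2}$, and let $a_*$ be the first number in $a_0,2a_0,4a_0,\dots$ with $a_*\ge b(a_*)$. Then $\phi_{a_0}$ is the sum of $\phi_{a_*}$ and $O(\log T)$ functions $\psi_a^l$ with $a_0\le a<b(a)\le1/T$. The integral of $h$ against one of these terms has modulus $\gtrsim1/\log T$. If that term is $\phi_{a_*}$, take $\Psi=\phi_{a_*}$ and $a=b=a_*$.

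Otherwise it is some $\psi_a^l$. Put $b=b(a)$ and take $\Psi$ from Lemma~\ref{lem:packets} with $S=S_1$. On the ball $|x|\le Tb$, the function $F_1-S_1$ is $O(A_1T^2b^2)$-Lipschitz. Extend it to a function $E$ on $\R^d$ with the same Lipschitz constant. Then
\[
\int h(\psi_a^l-\Psi)=\int(h-S_1-E)(\psi_a^l-\Psi)-a\int\Xi\,\partial_lE .
\]
On that ball $|h-S_1-E|\le\xi_1$, and its complement contributes negligibly to the first integral on the right, by \eqref{eq:kernel}. The right-hand side is therefore $O(t_1\xi_1+t_1A_1T^2ab^2)=O(t_1^{-\delta}+T^{-1})$. This proves \eqref{eq:detect}.

\textbf{Step 3: a first bound for $V$.}
We have $|\int h\Psi|\le2\xi_2\|\Psi\|_1+V\|\Psi\|_\infty$, and the first term is $O(1/T)$. Hence
\begin{equation}\label{eq:first}
V\gtrsim T^{-2}ab^{d-1}.
\end{equation}
For $d=2$ use $ab=a^{1/2}(ab^2)^{1/2}$, and for $d\ge3$ use $ab^{d-1}\ge(ab^2)^{d/3}$. With \eqref{eq:detect} we obtain
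\begin{equation}\label{eq:V1}
V\gtrsim T^{-C}A_0^{-1/4}A_1^{-1/2}\quad(d=2),\qquad V\gtrsim T^{-C}A_1^{-d/3}\quad(d\ge3).
\end{equation}

\textbf{Step 4: a second bound for $V$.}
This step is needed only if $d\ge4$ and $\alpha>5$. With $J=\lceil2C_*/\delta\rceil$, we claim that
\begin{equation}\label{eq:V2}
V\gtrsim T^{-CJ}A_1^{-1}A_2^{-(d-3)/4}.
\end{equation}
Put $R=T^{-2}A_2^{-1/4}$. If $b\ge T^{-C_*J}R$, the claim follows from \eqref{eq:detect} and \eqref{eq:first}.

Suppose that $b<T^{-C_*J}R$, and let $S(x)=S_2(Rx)$. For $|x|\le dT$ we have $|S(x)-h(Rx)|\le\xi_2+O(T^{-4})\le2\xi_2$. On this ball, therefore, $|S|\le2$, and $|S|\le4\xi_2$ outside a set of measure $VR^{-d}$. Since $w(0)=1$, \eqref{eq:kernel} gives
\[
\int h\Psi=\int(wS)(x/R)\,\Psi(x)\,dx+O\bigl(t_1(\xi_2+b/R)\bigr)=\int\mathfrak m\,\widehat{wS}+O(1/T),
\]
where $\mathfrak m(\zeta)=\hat\Psi(-\zeta/R)$. Lemma~\ref{lem:key} applies with $\xi=4\xi_2$, $\Lambda\asymp t_1R^2/(ab)$ and $p_0=\sigma+4$. It yields
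\[
\frac1{\log T}\lesssim T^{-\delta/2}+\frac{T^{CJ}\,V}{abR^{d-2}} .
\]
Thus $V\gtrsim T^{-CJ}abR^{d-2}\ge T^{-CJ}ab^2R^{d-3}$, which proves \eqref{eq:V2}.

\textbf{Step 5: conclusion.}
If $d\le3$ or $\alpha\le5$, use \eqref{eq:V1} and put $J=1$. Otherwise use \eqref{eq:V2}. We have $A_k\lesssim\varepsilon^{-(1+2\delta)(\sigma+1)/(\alpha-k)}$ and $T\le\varepsilon^{-6/\alpha}\le\varepsilon^{-12/\beta_d(\alpha)}$. Comparison with \eqref{eq:beta} shows that in every case
\[
V\gtrsim\varepsilon^{((1+2\delta)\sigma+CJ)/\beta_d(\alpha)} .
\]
Take $v$ to be this power of $\varepsilon$ divided by $T$. For large $T$ we then contradict \eqref{eq:Vsmall}. Hence any two functions in $U$ that agree on $X$ differ by less than $\varepsilon$.

The method that returns an element of $U$ consistent with the samples thus has error at most $\varepsilon$. After enlarging $C$, it uses $O(\varepsilon^{-((1+2\delta)\sigma+CJ)/\beta_d(\alpha)})$ samples. Consecutive values of $T$ give comparable values of $\varepsilon$, so
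\[
\edet(U)\ge\frac{\beta_d(\alpha)}{(1+2\delta)\sigma+CJ}.
\]
If $d\le3$ or $\alpha\le5$, let $\delta\to0$. Otherwise take $\delta=\sigma^{-1/2}$.
\end{proof}

\section{Hardness of uniform recovery}\label{sec:hard}

\begin{theorem}\label{thm:hard}
If $\sigma>16d+30$, then $\emc(U)\le\beta_d(\alpha)/(\sigma-16d-30)$.
\end{theorem}

\begin{proof}
Fix $q\in[1,2]$ and a large $K$, and use the notation of Lemma~\ref{lem:inU}. The function $\varphi_{a,b}$ is supported in a box centered at $x^0$ with sides $4ra,4rb,\dots,4rb$, and $rb\to0$ as $I\to\infty$. The number of disjoint boxes of this shape that fit into the cube is
\[
\gtrsim T^{(\sigma-30)(q+d-1)/4-4d^2}\ge T^E,\qquad E:=(\sigma-16d-30)(q+d-1)/4 .
\]
For each large $m$ we can therefore choose $T=K^I\lesssim m^{1/E}$ so that $2m$ disjoint boxes fit.

Consider the $4m$ functions $\pm\varepsilon\varphi_{a,b}\in U$ belonging to these boxes, where $\varepsilon=c_0T^{-p(q)-2\delta}$. Any $m$ sample points miss at least $m$ boxes. For each missed box, the two signs give the same data, while the two functions are at distance at least $\varepsilon$. The average error is thus at least $\varepsilon/4$, and Lemma~\ref{lem:average} gives $\emc(U)\le(p(q)+2\delta)/E$. Letting $K\to\infty$, we obtain
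\[
\emc(U)\le\frac1{\sigma-16d-30}\cdot\frac{\max\{2q\alpha,\ (q+2)(\alpha-1),\ 4(\alpha-2)\}}{q+d-1}.
\]
In the first and third cases of \eqref{eq:beta}, take $q=1$. In the second case take $q=2(\alpha-1)/(\alpha+1)$, for which the first two entries attain the maximum. In the fourth case take $q=2(\alpha-3)/(\alpha-1)$, for which the last two entries attain it. Each time $q\in[1,2]$, and the last fraction equals $\beta_d(\alpha)$.
\end{proof}

\appendix
\section{Appendix: Proof of Lemma \ref{lem:key}}\label{app}

Put $u=wS$ and $n=d-2$. We write $x=(y,s)$ and $\zeta=(k,\tau)$ in $\R^2\times\R^n$. The idea is to use the thinness of the spectrum of $u$ to pass to small neighborhoods of typical planes $s=\text{const}$. There $S$ has only $O(T^2)$ polynomial pieces. In Steps 1--3, the constants $C$ do not depend on $C_*$.

\textbf{Step 1: general position.}
The support of $\hat u$ lies within distance $1$ of $O(T^2)$ two-dimensional subspaces. A uniformly random such subspace is the range of a Gaussian $d\times2$ matrix. The least singular value of its upper $2\times2$ block is at most $\epsilon$ with probability $O(\epsilon)$. So the subspace contains a vector with $|\tau|>T^3|k|$ with probability $O(T^{-3})$. The statement of the lemma is invariant under rotations, and we may therefore assume that $|\tau|\le T^3|k|$ on all our subspaces. Then, for each $k$, the section $\{\tau:(k,\tau)\in\supp\hat u\}$ is covered by $T^C$ unit cubes.

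For $0\le j\le J$ and $z\in\Z^n$, put $r_j=T^{-C_*(J-j)}$ and $\eta_{j,z}(\tau)=\eta(r_j\tau-z)$. Let $Z_j(k)$ be the set of $z$ for which $\supp\eta_{j,z}$ meets this section. As $r_j\le1$, it has at most $T^C$ elements. Let $\Omega$ be the projection of $\supp\mathfrak m$ onto the $k$-plane. For $f\in L^1(\R^d)$ define
\[
f_{j,z}(k,s)=\int\hat f(k,\tau)\eta_{j,z}(\tau)e^{2\pi is\cdot\tau}d\tau,\qquad
\mathcal N_j(f;s)=\int_\Omega\sum_{z\in Z_j(k)}|f_{j,z}(k,s)|\,dk .
\]
The quantity $\mathcal N_j(f;s)$ is a seminorm in $f$, and it satisfies
\begin{align}
\mathcal N_j(f;s)&\le\|\hat f\|_1,\label{eq:N1}\\
\mathcal N_j(f;s)&\le T^C\Lambda\,r_j^{-n}\iint|f(y,s')|\,\bigl|\hat\eta\bigl((s'-s)/r_j\bigr)\bigr|\,dy\,ds' .\label{eq:N2}
\end{align}

\textbf{Step 2: selection of a scale.}
Let $\pi_j$ be the probability density on $\R^n$ proportional to $\prod_l(1+s_l^2/r_j^2)^{-1}$. We claim that
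\begin{equation}\label{eq:select}
\Bigl|\int\mathfrak m\,\hat u\Bigr|\lesssim T^{C/J}\sum_{j<J}\int\mathcal N_j(u;s)\,\pi_{j+1}(s)\,ds .
\end{equation}
Fix $k\in\Omega$. Regard the sequences $\mathbf z=(z_0,\dots,z_j)$, $0\le j\le J$, as nodes of a forest in which children are obtained by appending an entry. Put
\[
c(\mathbf z)=\int\mathfrak m(k,\tau)\,\hat u(k,\tau)\prod_{i\le j}\eta_{i,z_i}(\tau)\,d\tau .
\]
The value at a node with $j<J$ is the sum of the values at its children. For given $z_j$, only $O(1)$ sequences give a non-zero product. So at most $N\asymp T^C$ leaves have $c\ne0$.

Let $\ell(\mathbf z)$ be the number of these leaves below or equal to $\mathbf z$, and discard the nodes with $\ell(\mathbf z)=0$. Put $H=2N^{1/J}$, and call a child $\mathbf z'$ of $\mathbf z$ \emph{light} if $\ell(\mathbf z')<\ell(\mathbf z)/H$. At most $H$ children are not light, so
\[
|c(\mathbf z)|\le H\max_{\mathbf z'\text{ child}}|c(\mathbf z')|+\sum_{\mathbf z'\text{ light}}|c(\mathbf z')| .
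\]
Iterate this inequality, starting from the roots. Since $H^J>N$, no path has $J$ light steps. Therefore
\[
\Bigl|\int\mathfrak m\,\hat u\,d\tau\Bigr|\le H\sum_{j<J}\ \sum_{z_0,\dots,z_j}\ \max_{z_{j+1}}|c(z_0,\dots,z_{j+1})| .
\]
The function $\mathfrak m(k,\cdot)\prod_{i\le j+1,\,i\ne j}\eta_{i,z_i}$ is supported in a cube of side $2/r_{j+1}$, and its derivatives of order $\nu$ are $O(r_{j+1}^{|\nu|})$. Its Fourier transform is thus $O(\pi_{j+1})$. By Parseval's identity,
\[
|c(z_0,\dots,z_{j+1})|\lesssim\int|u_{j,z_j}(k,s)|\,\pi_{j+1}(s)\,ds .
\]
Summing, and integrating over $k$, gives \eqref{eq:select}.

\textbf{Step 3: a decomposition into polytopes.}
Consider the hyperplanes bounding the half-spaces of $S$, together with the faces of $[-T,T]^d$. Those whose equations involve $y_2$ are graphs $y_2=\lambda_i(y_1,s)$. The differences $\lambda_i-\lambda_{i'}$ and the remaining equations are $O(T^2)$ affine functions of $(y_1,s)$. Those that involve $y_1$ vanish on graphs $y_1=v_l(s)$. The differences $v_l-v_{l'}$ and the remaining functions are $O(T^4)$ affine functions of $s$. Cut $[-T,T]^n$ along their zero hyperplanes and triangulate. This gives at most $T^C$ simplices $\Delta$.

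For fixed $s$, the hyperplanes trace $O(T)$ lines in the $y$-plane. Drawing vertical segments from each vertex to the next line above and below divides $[-T,T]^2$ into $O(T^2)$ trapezoids or triangles; see \cite[Chapter~6]{Mat} for both decompositions. In the interior of $\Delta$, the order of the $v_l$ is fixed, and so is the order of the $\lambda_i$ between consecutive $v_l$. The planar decomposition thus has a fixed combinatorial type there. Consequently $[-T,T]^2\times\Delta$ splits into $O(T^2)$ convex polytopes $P$, each with at most $d+3$ facets, on whose interiors $S$ equals a polynomial $S_P$ of degree at most $3$.

Call $P$ \emph{good} if $\sup_P|S_P|\le2\xi$, and \emph{bad} otherwise. If $P$ is bad and $|S_P|$ is maximal at $x^*\in P$, Markov's inequality for polynomials, applied on segments from $x^*$, gives $|S_P|>\xi$ on $x^*+\frac1{36}(P-x^*)$. Hence the bad polytopes have total volume at most $36^dV$.

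If $P$ is good and $0<\epsilon<1/2$, there is a function $g$ with
\begin{equation}\label{eq:wiener}
\|\hat g\|_1\lesssim\xi\log^{d+3}(1/\epsilon),\qquad\|u\mathbf 1_P-g\|_1\lesssim\epsilon\,\xi\,|P| .
\end{equation}
Indeed, as $\hat w\in L^1$, it suffices to prove this for $S_P\mathbf 1_P$ in place of $u\mathbf 1_P$. That statement is affinely invariant, so by John's theorem we may assume $B(0,1)\subset P\subset B(0,d)$. Fix $\chi\in C_c^\infty$ equal to $1$ on $B(0,d)$. The coefficients of $S_P$ are $O(\xi)$, so $\|\widehat{\chi S_P}\|_1\lesssim\xi$. Write $\mathbf 1_P$ as a product of at most $d+3$ factors $\mathbf 1_{[0,2d]}\circ\ell_i$, with $\ell_i$ affine and $|\nabla\ell_i|=1$. Let $f_\epsilon=\mathbf 1_{[0,2d]}*\epsilon^{-1}\mathbf 1_{[0,\epsilon]}$, so that $\|\hat f_\epsilon\|_1\lesssim\log(1/\epsilon)$. Then $g=\chi S_P\prod_if_\epsilon\circ\ell_i$ has the required properties.

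\textbf{Step 4: summation.}
Fix $j<J$ and $s$, and let $q_j(s)$ be the number of simplices $\Delta$ within distance $Tr_j$ of $s$. We split $u$ into four parts and estimate their contributions to $\mathcal N_j(u;s)$.
\begin{itemize}
\item The part outside $[-T,T]^d$ is negligible, by \eqref{eq:N2} and the decay of $w$.
\item The part above simplices farther than $Tr_j$ from $s$ is negligible, by \eqref{eq:N2} and the decay of $\hat\eta$.
\item The remaining bad polytopes contribute $O(T^{CJ}\Lambda V)$, by \eqref{eq:N2}.
\item For the remaining $O(T^2q_j(s))$ good polytopes, use \eqref{eq:wiener} with $\epsilon$ a sufficiently high fixed power of $1/T$. Apply \eqref{eq:N1} to $g$ and \eqref{eq:N2} to the remainder. The total is $O(q_j(s)T^2\xi\log^{d+3}T)$.
\end{itemize}
Since $\xi\ge T^{-3}$, it follows that
\[
\mathcal N_j(u;s)\lesssim(1+q_j(s))\,T^2\xi\log^{d+3}T+T^{CJ}\Lambda V .
\]
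Now $q_j(s)\le1$ unless $s$ is within distance $Tr_j$ of a hyperplane spanned by a facet of some $\Delta$. Each such neighborhood has $\pi_{j+1}$-measure $O(Tr_j/r_{j+1})=O(T^{1-C_*})$. Both $q_j$ and the number of facets are bounded by a power of $T$ that does not depend on $C_*$. Hence $\int q_j\,\pi_{j+1}\lesssim1$ if $C_*=C_*(d)$ is large. We also take $C_*$ larger than the constant $C$ in \eqref{eq:select}, so that the logarithms are absorbed. Substitution into \eqref{eq:select} proves the lemma.\qed

\end{document}
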